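# Hierarchical Learning under Shocks: The Costs of Adaptation Add across Decision Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some shocks can be absorbed by a short-term decision such as a price. Others also require a new long-term commitment. Standard guarantees for learning under shocks ignore this difference and charge every change for a new search over all combinations of decisions. We show that this charge is avoidable. A firm commits in each of $T$ periods to one of $U$ long-term actions, runs a short-term learner within the period, and observes only the consequences of its own decisions. Payoffs may change arbitrarily but exogenously. We give one procedure whose regret is $\widetilde O\big(\sqrt{T[D(U+P)+dS]}\big)$. Here $P$ is the total distance traveled by the benchmark's long-term action, $S$ is the number of short-term changes, and $D$ and $d$ are the short-term learner's start-up and per-change costs. The procedure knows neither $P$ nor $S$, and it assumes no convexity and no similarity between neighboring actions. The product $US$ in earlier bounds disappears. For finite reward tables the bound is minimax optimal up to logarithms, and the product returns if shocks can react to the firm. The theorem also gives optimal regret, up to logarithms, for hierarchies of any depth and for posted pricing against a drifting price path.

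## 1 Introduction

A firm facing a disruption must find out what to change. A shift in demand may call only for new prices. A simultaneous loss of supply may also call for a new replenishment level. The firm is not told which case has occurred, and it can evaluate an alternative only by operating under it.

Cho, Stoll, Sun, Lin and Biller (2026) study this problem with a two-timescale model. A long-term action is fixed for a period, and short-term decisions are made within the period. In their simulations, short-term adaptation handles most of the effect of one-sided shocks, while joint shocks require both layers. Their theorems concern exact policy updates in one fixed Markov model. They leave open how much profit must be lost when shocks are unmodeled and feedback is sampled, and whether the hierarchy reduces that loss.

Standard results suggest that it does not. With $U$ long-term actions, $A$ short-term actions and $S$ changes, they give regret of order $\sqrt{UA\,S\,T}$, even if the best long-term action never changes. The factor $U$ looks necessary. A long-term action can be judged only under a short-term policy suited to it, and every shock can make all $U$ of these policies obsolete.

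We prove that the factor is unnecessary. In this example, with one interaction per period, the optimal regret is $\sqrt{A(U+S)T}$ up to logarithms. More generally, each change costs only as much as the part of the hierarchy that has to change, although the learner never knows which part that is.

The underlying result concerns bandits whose actions are arranged on a line. Against a benchmark that travels total distance $P$ among $U$ actions, regret $\widetilde O(\sqrt{T(U+P)})$ is attainable for arbitrary payoffs. For instance, a benchmark that sweeps once through all the actions is as easy to match as the best fixed action. The switching bound for that benchmark is $U\sqrt T$.

## 2 Related Literature and Contributions

**Learning under changing conditions.** Auer et al. (2002) obtain regret $\widetilde O(\sqrt{N(S+1)T})$ for $N$ actions and a known number $S$ of switches. For stochastic environments, Auer, Gajane and Ortner (2019) remove the need to know $S$, and Wei and Luo (2021) extend this to reinforcement learning. The closest work is Zhang (2026), who removes it for arbitrary oblivious payoffs. Marinov and Zimmert (2021) had shown this to be impossible against a reactive adversary; see also Qian and Wei (2026). All these upper bounds charge every switch for the whole action set. We take two ideas from Zhang: regret is witnessed on dyadic intervals, and gains over an incumbent can finance exploration.

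**Structured actions and benchmarks.** The standard method for combining $U$ learners multiplies their regret by about $\sqrt U$ (Agarwal et al., 2017). Path-length bounds are classical for convex losses (Zinkevich, 2003; Zhao et al., 2021). Eldowa et al. (2026) study trees in which related actions have similar losses. Zheng et al. (2019) exploit benchmarks that return to earlier actions, under a sparsity condition in the bandit case. We restrict only how far the benchmark moves. It need not revisit any action.

**Boosting and sequential tests.** Our procedure stacks weak learners, as in online gradient boosting (Beygelzimer et al., 2015; see Brukhim and Hazan, 2021, for bandit feedback). Its geometric allocation of periods to stages is in the spirit of multilevel Monte Carlo (Giles, 2008). Its trials use the product update of Cesa-Bianchi, Mansour and Stoltz (2007).

The contributions are the following.

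- **An additive regret bound.** Theorem 1 holds for sampled feedback and unknown shocks. It treats the short-term learner as a black box.
- **Matching lower bounds.** Theorem 2 shows that every term is necessary, including the dependence on the number of interactions per period. It also shows that exogeneity is necessary.
- **A self-financing search.** The main new tool follows a moving benchmark among arbitrary decoys. It recurses over all distances and loses only logarithmic factors in total.

Section 3 sets up the problem, Section 4 gives the procedure, and Section 5 states the guarantees. Section 6 applies them, and Section 7 concludes. All proofs are in the Supplementary Material.

## 3 Problem Setup

### 3.1 Two-timescale Decision Process

In period $t=1,\dots,T$, with $T\ge2$, the firm commits to a long-term action $u\in\{1,\dots,U\}$. It then runs a short-term policy $\phi$ for $K$ interactions. It observes those interactions and the period payoff $R_t\in[0,1]$. An unknown environment $\mathcal E_t$ specifies the law of these observations for each $(u,\phi)$.

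Two special cases will be used. In both, rewards lie in $[0,1]$ and $R_t$ is the average of the $K$ rewards.

- In the **table model**, short-term action $a\in\{1,\dots,A\}$ earns an arbitrary reward $r_{t,k}(u,a)$ at interaction $k$.
- In the **Markov model**, each $u$ defines a $K$-step Markov decision process with $X$ states and $A$ actions. A shock may change the rewards and transitions of every $u$.

### 3.2 Benchmark and Performance Objective

A benchmark is a sequence $(u_t^*,\phi_t^*)$ chosen with knowledge of all the environments. Let $z_t$ be its expected payoff in period $t$. The regret and the long-term path length are

$$
\mathrm{Reg}=\sum_{t=1}^T z_t-\mathbb E\sum_{t=1}^T R_t,
\qquad
P=\sum_{t=2}^T|u_t^*-u_{t-1}^*|.
$$

If the long-term actions have no natural order, any numbering may be used. Then $P$ is at most $U$ times the number of long-term changes.

A set $\mathcal S$ of $S$ periods records the short-term changes. In the table model the benchmark uses one action $a_t^*$ per period, and $\mathcal S=\{t:a_t^*\ne a_{t-1}^*\}$. In the Markov model $\mathcal S=\{t:\mathcal E_t\ne\mathcal E_{t-1}\}$, and $\phi_t^*$ is unrestricted.

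## 4 Methodology

Set $\Lambda=\lceil10\log_2T\rceil$ and $\delta=e^{-\Lambda}$. The procedure uses copies of a given short-term learner. A copy is assigned one long-term action, a horizon and a tuning parameter. Its start-up cost $D\ge1$ is defined in Assumption 2. To *roll back* a learner is to restore the state it had at the start of the period.

The building block is an **improver**. It can call an incumbent decision rule, and it aims to recover a small fraction of the incumbent's regret. It runs trials of long-term actions, and a search chooses which actions to try.

### 4.1 Trials against an Incumbent

An improver is given a nominal length $\bar n\in(0,T]$. At the outset it draws a threshold $c$ and a block length $m$, independently and uniformly from $\{2^0,\dots,2^{\Lambda-1}\}$. The pair is *admissible* if

$$
c\le\sqrt{\bar nD},\qquad \Lambda c\le m\le \frac{c^2}{88\Lambda^3D}.
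$$

If it is not, the improver always calls the incumbent. Otherwise it sets

$$
p=\frac{Dm}{c^2},\qquad
Q=\Big\lfloor\frac1{88\Lambda^3p}\Big\rfloor,\qquad
\ell=\Big\lceil\log_2\max\Big\{U,\frac{\sqrt{\bar nDU}}{c}\Big\}\Big\rceil,
$$

and divides its own periods into blocks of length $m$.

For each block, the search supplies an ordered list of at most $\Lambda Q$ integers. An entry outside $\{1,\dots,U\}$ fails at no cost. Any other entry $u$, in position $k$, starts *trial* $k$. The trial has wealth $w_k=\delta$ and a fresh copy of the short-term learner for $u$, with horizon $\lfloor2pm\rfloor$ and parameter $c/m$. A copy that exhausts its horizon is restarted.

Each period receives an independent label. Each of the labels $0,1,\dots,\Lambda Q$ has probability $p$, the label $\star$ has probability $1/2$, and otherwise the label is blank.

- If the label is $k\ge1$ and trial $k$ is running, its copy operates and learns.
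- If the label is $\star$ and $\sum_kw_k$ has not yet reached $1$ in this block, each running trial $k$ is selected with probability $w_k$. The selected copy operates and is then rolled back.
- In every other case, the incumbent operates.

After observing the payoff $R$, every running trial updates

$$
w_k\leftarrow w_k\Big(1+\frac{g_k}{c}\Big),\qquad
g_k=\frac Rp\big(\mathbf 1\{\text{label}=k\}-\mathbf 1\{\text{label}=0\}\big).
$$

The trial stops with *success* when $w_k\ge1$. Otherwise it stops with failure when $w_k\le\delta e^{-9\Lambda^2}$ or the block ends.

### 4.2 Self-financing Search

The search measures time in blocks. In each block, only the successful entry that stands first in the list is *counted*. Searches and leads are defined recursively.

A **level-$l$ search with center $i$** keeps a queue of leads, initially empty.

- To form its list, it visits its leads from oldest to newest. It appends a lead's whole list if fewer than $Q$ entries have been appended so far.
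- It then appends its *own draw*, which is uniform on $\{i-2^l,\dots,i+2^l\}$.
- If its own draw is the counted success, it opens a lead at the drawn point.
- Its *score* is the number of counted successes that have come from its list.
- It *completes* when its score reaches $2^l$. It *expires* if this has not happened after $2^lQ$ blocks. In either case its leads are discarded.

A **lead** opened at $i'$ by a level-$l$ search runs searches with center $i'$ and levels $0,1,\dots,l-1$, in that order. The first starts in the next block, and each later one starts in the block after its predecessor completes. The lead's list is that of its current search. The lead closes when one of these searches expires or the last one completes. Blocks in which a list is left out still count toward expiry.

The improver uses the list of a **root**. This is a level-$\ell$ search with center $1$ that never expires and is restarted whenever it completes.

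A lead thus widens its range only in proportion to what it has earned. The ordering matters too, because it makes older leads independent of newer ones.

### 4.3 The Cascade

> **Algorithm 1.** Set $\gamma=1/(336\Lambda^6)$ and $\bar r=\lceil\gamma^{-1}\ln T\rceil$. Let $q_r\propto(1-\gamma)^{\bar r-r}$ be a probability distribution on $\{1,\dots,\bar r\}$.
>
> Stage $0$ plays an arbitrary fixed pair. Stage $r\ge1$ is an improver with $\bar n=q_rT$ whose incumbent is stage $r-1$.
>
> In each period:
> 1. Draw $r$ with probability $q_r$.
> 2. Let stage $r$ act, calling lower stages as needed.
> 3. Keep the new state of stage $r$, and roll back all lower stages.

Early stages may perform badly, but they are rarely drawn. Later stages are drawn more often and start from better incumbents.

## 5 Regret Analysis

### 5.1 Assumptions

**Assumption 1 (Exogenous shocks).** The environments and the benchmark are fixed before play. Given the firm's decisions in period $t$, the outcome is drawn afresh from $\mathcal E_t$.

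**Assumption 2 (Short-term tracking).** There are $D\ge1$ and $d\ge0$ with the following property. Fix $u$, a horizon $n\le T$, a parameter $\theta\in(0,1]$, and at most $n$ periods $t_1<t_2<\cdots$ in which $u_t^*=u$. Run a fresh copy for $u$ in these periods only. Then, with probability at least $1-\delta$, for all $j$,

$$
\sum_{i\le j}(z_{t_i}-R_{t_i})\le\theta n+\frac{D+d\,|\mathcal S\cap(t_1,t_j]|}{\theta}.
$$

Assumption 1 covers random shock processes, including Markov-modulated ones, by conditioning on their path. Assumption 2 concerns a single layer. Section S3 verifies it for standard learners with the following values.

| Setting | $d$ | $D$ |
|---|---|---|
| No short-term decision | $0$ | $\Lambda$ |
| Table model | $O\big(\tfrac AK\log(AKT)\big)$ | $1+d$ |
| Markov model | $\widetilde O(K^3XA)$ | $d$ |

### 5.2 Additive Regret

**Theorem 1 (Adaptation costs add).** Under Assumptions 1 and 2, Algorithm 1 satisfies

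$$
\mathrm{Reg}\le C(\log T)^{12}\sqrt{T\,\big[D(U+P)+dS\big]},
$$

where $C$ is an absolute constant. The algorithm does not use $P$ or $S$.

The term $DU$ pays for one initial search over the long-term actions. The term $DP$ pays for long-term changes in proportion to their size. The term $dS$ is what short-term adaptation would cost if the correct long-term action were known.

### 5.3 Optimality and the Role of Exogeneity

In the table model, let $S_0$ count the periods in which $a_t^*$ changes and $u_t^*$ does not.

**Theorem 2 (Lower bounds).** There is an absolute constant $c_0>0$ such that the following hold for every algorithm in the table model with $U,A\ge2$.

(a) For all integer budgets $0\le S_0<T$ and $P\ge0$, some fixed table and some benchmark within these budgets give

$$
\mathrm{Reg}\ge c_0\min\Big\{T,\sqrt{T\big[(1+\tfrac AK)(U+P)+\tfrac AKS_0\big]}\Big\}.
$$

(b) Suppose that rewards may depend on the firm's past decisions, and that the benchmark is evaluated on the realized table. Let $K=1$, $A=2$, $S_0\ge2$ and $T\ge2US_0$. Then some environment and some benchmark with $P=0$ and at most $S_0$ changes give $\mathrm{Reg}\ge c_0\sqrt{US_0T}$.

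By part (b), no argument that remains valid against reactive adversaries can prove Theorem 1.

## 6 Case Study: Replenishment and Pricing

### 6.1 Two Decision Layers

Let $u$ be a stocking level, and let short-term actions be prices.

**Corollary 1.** In the table model with $U,A\ge2$, the minimax regret is

$$
\widetilde\Theta\Big(\min\Big\{T,\sqrt{T\big[(1+\tfrac AK)(U+P)+\tfrac AKS_0\big]}\Big\}\Big).
$$

In the Markov model, $\mathrm{Reg}=\widetilde O\big(\sqrt{K^3XA\,T\,(U+P+S)}\big)$.

Inside the square root, a shock absorbed by pricing has weight $A/K$, which vanishes as customers become more numerous. A shock that moves the stocking level by $j$ has weight $j(1+A/K)$, which does not. This gives a quantitative counterpart to the difference between one-sided and joint shocks observed by Cho et al.

The Markov model allows inventory depletion within a period. Applying Wei and Luo (2021) to the combined process gives the same expression with $U(S+1)$ in place of $U+P+S$.

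### 6.2 Deeper Hierarchies

Suppose that the firm picks one of the $N\ge2$ leaves of a rooted tree in each period. Define the *size* of a change as the number of leaves below the lowest common ancestor of the old and new choices.

**Corollary 2.** For every tree, the minimax regret against benchmarks whose changes have total size at most $F$ is $\widetilde\Theta\big(\min\{T,\sqrt{T(N+F)}\}\big)$. It is attainable without knowing $F$, and the hidden factors do not depend on the depth.

### 6.3 Continuous Prices

Let decisions be points of $[0,1]^k$, for fixed $k$. Suppose that mean payoffs satisfy $f_t(x')\ge f_t(x)-\|x-x'\|_\infty$ whenever $x'\le x$ coordinatewise. This covers $1$-Lipschitz payoffs. It also covers the revenue $x\mathbf 1\{x\le v_t\}$ from posting a price to a buyer with an arbitrary valuation $v_t$.

**Corollary 3.** Against benchmarks with $\sum_t\|x_t^*-x_{t-1}^*\|_1\le V\le T-1$, the minimax regret is

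$$
\widetilde\Theta\big(T^{(k+1)/(k+2)}(1+V)^{1/(k+2)}\big),
$$

and it is attainable without knowing $V$. For posted pricing it is $\widetilde\Theta(T^{2/3}(1+V)^{1/3})$.

Discretizing prices and applying a switching bound gives $\widetilde O(T^{2/3}+T^{3/4}V^{1/4})$. For bounded $V$, Corollary 3 improves the exponent from $3/4$ to the optimal $2/3$.

## 7 Discussion and Conclusion

A decision hierarchy has a statistical value under shocks. Changes at a low layer can be learned at that layer's cost, even while the higher layers are still being learned. The firm does not need to diagnose a shock in advance.

The results have three limits. The model has no state carried between periods, such as pipeline inventory. The guarantees are for Algorithm 1 and do not apply to the PPO implementation of Cho et al. Finally, the logarithmic factor is large, so the theorem identifies the attainable rate without supplying a practical tuning.

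---

# Supplementary Material

## S1 Proof of Theorem 1

We may assume $U,D\le T$, since otherwise the bound exceeds $T$. Write $\mathcal C=D(U+P)+dS$. We have $\Lambda\ge10$ and $\delta\le T^{-14}$. Every admissible pair satisfies

$$
m\le\bar n,\quad pc\ge\Lambda,\quad pm\ge\Lambda^2,\quad Q\ge1,\quad \Lambda Q\le 1/p\le T,\quad 2^\ell\le2T^{3/2},\quad \ell<\Lambda .
$$

Steps 1–6 concern one improver. It acts on a fixed subsequence of $n\le T$ periods, renumbered $1,\dots,n$, and its incumbent has fixed payoffs $x_t\in[0,1]$. The path length on the subsequence is at most $P$. We will prove

$$
\mathbb E\sum_{t\le n}(R_t-x_t)\ \ge\ \gamma\sum_{t\le n}(z_t-x_t)-C_1\Lambda^3(n+\bar n)\sqrt{\mathcal C/\bar n}
\tag{S1}
$$

for an absolute constant $C_1$. We call the left side the *gain*. Step 7 deduces the theorem.

**Step 1. Successes pay, and trials are cheap.** Condition on the history before a block and on its list, which starts $\nu$ trials. Let $\mu_k$ be the conditional mean payoff of copy $k$ in a given period $t$. While trial $k$ runs, $g_k$ has conditional mean $\mu_k-x_t$, and $|g_k|/c\le1/2$.

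In period $t$, the label $k$ contributes $p(\mu_k-x_t)$ to the expected gain. Its contribution over the block is therefore

$$
p\,\mathbb E\sum g_k\ \ge\ pc\,\mathbb E\ln(w_k^{\rm final}/\delta)\ \ge\ -10\Lambda^2pc .
$$

Here we used $v\ge\ln(1+v)$ and the stopping rule.

Until total wealth first reaches $1$, the label $\star$ contributes $\frac12\sum_kw_k(\mu_k-x_t)$, summed over running trials. This equals $c/2$ times the expected increment of total wealth. Afterward it contributes nothing. Wealth is nonnegative, and total wealth reaches $1$ whenever a trial succeeds. So the label $\star$ contributes at least $\frac c2[\Pr(\text{some success})-\nu\delta]$.

Since $\delta\le p$, the expected gain of a block, complete or not, is at least

$$
\tfrac c2\Pr(\text{some success})-11\Lambda^2pc\,\nu. \tag{S2}
$$

**Step 2. Marked blocks are detected.** Let $s_t$ count the elements of $\mathcal S$ after the improver's period $t-1$ and up to its period $t$, with $s_1=0$. Set

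$$
\sigma=dc/D,\qquad y_t=z_t-x_t-\sigma s_t .
$$

Call a complete block *marked* if

- $u_t^*$ is constant on it,
- every prefix sum of $y$ on it is at least $-8\Lambda^2c$, and
- the sum of $y$ on it is at least $3\Lambda c$.

We claim that on a marked block, a trial of $u_t^*$ in any given position $k$ succeeds with probability at least $1-4\delta$.

Consider the trial without its stopping rule. The variables

$$
\xi_t=\big(z_t\mathbf 1\{\text{label}=k\}-x_t\mathbf 1\{\text{label}=0\}\big)/p
$$

are independent, with mean $z_t-x_t$ and second moment at most $2/p$. Since $|\xi_t|\le c$ and $pc^2\ge m$,

$$
\mathbb Ee^{-\xi_t/c}\le\exp\{-(z_t-x_t)/c+2/m\}.
$$

Three bounds follow.

1. By Ville's maximal inequality, except with probability $\delta$, every prefix has $\sum\xi_t\ge\sum(z_t-x_t)-(\Lambda+2)c$.
2. By Chernoff's bound, except with probability $2e^{-pm/3}\le2\delta$, each of the labels $0$ and $k$ occurs at most $2pm$ times. Then $\sum g_k^2\le4m/p\le4c^2$.
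3. Given such labels, Assumption 2 shows that, except with probability $\delta$, every prefix has
$$
\sum(\xi_t-g_k)\le\frac1p\Big[2pc+\frac mc\Big(D+d\sum s_t\Big)\Big]=3c+\sigma\sum s_t .
$$

Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain on every prefix

$$
\ln(w_k/\delta)\ge\frac1c\sum y_t-\Lambda-9\ge\frac1c\sum y_t-2\Lambda .
$$

On a marked block the right side stays above $-9\Lambda^2$ and ends at $\Lambda$ or more. This proves the claim.

**Step 3. Regret creates marked blocks.** Fix $c$ with $88\Lambda^3D\le c^2\le\bar nD$. Let $\mathcal M_m$ be the set of marked blocks of length $m$. We show that

$$
\sum_{m\text{ admissible}}|\mathcal M_m|\ \ge\ \frac{\sum_t(z_t-x_t)-\sigma S}{7\Lambda^2c}-P-1-\frac{176\Lambda^3nD}{c^2}. \tag{S3}
$$

Let $B$ be the largest power of two not exceeding $c^2/(88\Lambda^3D)$. Cut time at multiples of $B$ and at changes of $u_t^*$. This gives at most $P+1+n/B$ pieces.

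In one piece, let $W$ be the cumulative sum of $y$, starting from $0$. Its increments are at most $1$. Put $\Delta=7\Lambda^2c$. For each $j\ge1$ such that $j\Delta$ is at most the total of the piece, let $e_j$ be the first time with $W\ge j\Delta$. Let $e'_j$ be the last earlier time with $W<(j-1)\Delta+1$.

The intervals $(e'_j,e_j]$ are disjoint. On $[e'_j,e_j]$, the value of $W$ stays in $[(j-1)\Delta,j\Delta+1]$, and its net increase is at least $\Delta-1$. The interval is a disjoint union of at most $2\Lambda$ dyadic blocks. One of them has sum at least $(\Delta-1)/(2\Lambda)\ge3\Lambda c$, and its prefix sums are at least $-\Delta-1$. That block is marked. Its length lies between $3\Lambda c$ and $B$, so it is admissible.

A piece with total $Y$ thus contains at least $Y/\Delta-1$ marked blocks. Summing over pieces gives (S3).

**Step 4. The search pays for its own entries.** By induction on $l$, a level-$l$ list has at most $1+lQ\le\Lambda Q$ entries.

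Suppose that a level-$l$ search has score $g$. We claim that its leads have contributed at most $2lQg$ entries in total, including those in its next list.

Credit each lead with its opening success and with the counted successes from its lists. These credits sum to at most $g$. A lead with credit $g'$ has started only searches of levels $j$ with $2^j\le g'$. Their own draws number at most $\sum_j2^jQ\le2Qg'$. By induction, their leads contribute at most $2(l-1)Qg'$ further entries. Summing over leads proves the claim.

**Step 5. The search follows the benchmark.** This is the main step. Fix a table that specifies, for each block, position and integer, whether that entry would succeed. Fix a path $i_1,\dots,i_N\in\{1,\dots,U\}$, with $i_0=i_1$. Let $\mathcal M$ be a set of blocks $b$ in which $i_b$ would succeed in every position. The rest of the table is arbitrary.

For an interval $I$ of blocks, define

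$$
h(I)=\sum_{b\in I}\Big(\frac1Q+|i_b-i_{b-1}|\Big),\qquad
Z_l(I;\mathcal M)=|\mathcal M\cap I|-10\Lambda^2\,l\,h(I).
$$

Let

$$
H_l=5\Lambda(l+1)2^l,\qquad \bar H_l=\sum_{j<l}(H_j+1)=5\Lambda\big[(l-1)2^l+1\big]+l .
$$

For $l<\Lambda$, direct calculation gives

$$
\bar H_{l+1}+1\le10\Lambda^22^l,\qquad
H_l-\bar H_l-1-(2l+1)2^l\ge3\Lambda2^l. \tag{S4}
$$

*Claim.* Let $l<\Lambda$, and start a level-$l$ search in the first block of $I=(t_0,t_1]$. Suppose that

- it cannot expire before the end of $I$,
- $i_b$ is within $2^l$ of its center throughout $I$, and
- $Z_l(I;\mathcal M)\ge H_l$.

Then it completes within $I$ with probability at least $1-2^l\delta$.

We prove the claim for all tables by strong induction on $l$. For the proof, let the level-$l$ search continue after its score reaches $2^l$. Let $E$ be the event that its score at the end of $I$ is below $2^l$.

*(i) Promising blocks.* A lead is unaffected by newer leads and by its parent's later draws, because these come after it in the list. Let $\mathcal F_t$ contain the search's own draws before block $t$ and all the randomness, past and future, of leads opened before $t$. Then $\mathcal F_t$ determines the whole evolution of those leads.

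Call a block *$t$-obstructed* if those leads append at least $Q$ entries in it, or append a successful entry. Let $\mathcal N_t$ be the set of blocks in $\mathcal M\cap I$ that are not $t$-obstructed. It is $\mathcal F_t$-measurable and decreases with $t$.

Call $t\in I$ *promising* if $t\in\mathcal N_t$ and

$$
Z_l((t,s];\mathcal N_t)\ge-1\ \text{ for all } s\in[t,t_1],\qquad
Z_l((t,t_1];\mathcal N_t)\ge\bar H_l. \tag{S5}
$$

This event is $\mathcal F_t$-measurable.

*(ii) On $E$, many blocks are promising.* Put $\mathcal N=\mathcal N_{t_1+1}$ and $W(s)=Z_l((t_0,s];\mathcal N)$. On $E$, Step 4 shows that the leads append $Q$ or more entries in at most $2l2^l$ blocks of $I$. They succeed in fewer than $2^l$ blocks. Hence

$$
W(t_1)\ge H_l-(2l+1)2^l .
$$

The future minimum $\underline W(s)=\min_{s\le s'\le t_1}W(s')$ is nondecreasing. It starts at $0$ or below and ends at $W(t_1)$. If it increases at $t$, then

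$$
W(t-1)=\underline W(t-1)<\underline W(t)\le W(t)\le W(t-1)+1 .
$$

So the increase is at most $1$, the block $t$ belongs to $\mathcal N$, and $W(s)\ge W(t)-1$ for all $s\ge t$.

At least $W(t_1)-\bar H_l-1$ of these increases start from a value at most $W(t_1)-\bar H_l-1$. Each of them satisfies (S5) with $\mathcal N$, and therefore with the larger set $\mathcal N_t$. By (S4), at least $3\Lambda2^l$ blocks are promising on $E$.

Given $\mathcal F_t$, the own draw in block $t$ equals $i_t$ with probability at least $1/(3\cdot2^l)$. The probability that there are $3\Lambda2^l$ promising blocks and that all of them are missed is therefore at most $e^{-\Lambda}=\delta$.

*(iii) A lead opened in a promising block finishes.* Let $t$ be the first promising block in which $i_t$ is drawn, and condition on $\mathcal F_t$ and this draw. Since $t\in\mathcal N_t$, the draw is the counted success and opens a lead at $i_t$. If $l=0$, the search has completed.

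Otherwise the new lead faces a fixed table. Nothing counts for it in a $t$-obstructed block. In any other block it faces the original table, with positions shifted by the number of older entries. In this table, $i_b$ succeeds in every position for $b\in\mathcal N_t$. Below, $Z_j$ is computed with $\mathcal N_t$.

Put $\tau_0=t$, and let $\tau_{j+1}$ be the block in which the lead's level-$j$ search completes. Suppose that $j<l$ and

$$
\tau_j\le t_1,\qquad Z_j((t,\tau_j])\le\bar H_j . \tag{S6}
$$

This holds for $j=0$. Since $Z_j\ge Z_l$, (S5) gives

$$
Z_j((\tau_j,t_1])\ge\bar H_l-\bar H_j\ge H_j .
$$

Let $e\le t_1$ be the first block with $Z_j((\tau_j,e])\ge H_j$. Increments are at most $1$, so

$$
Z_j((t,s])\le\bar H_{j+1}\quad\text{for all } s\in(\tau_j,e]. \tag{S7}
$$

On the other hand, (S5) and $j<l$ give

$$
Z_j((t,e])=Z_l((t,e])+10\Lambda^2(l-j)\,h((t,e])\ge-1+10\Lambda^2h((t,e]).
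$$

By (S4), it follows that $h((t,e])\le2^j$. Thus $(\tau_j,e]$ contains at most $2^jQ$ blocks, and $|i_b-i_t|\le2^j$ throughout it.

The induction hypothesis now applies to the level-$j$ search, whose randomness is fresh. Except with probability $2^j\delta$, it gives $\tau_{j+1}\le e$. Then (S7) and $Z_{j+1}\le Z_j$ give (S6) for $j+1$.

Except with probability $(2^l-1)\delta$, the lead therefore completes all its levels by $t_1$. The parent's score is then at least $1+\sum_{j<l}2^j=2^l$. Together with (ii), this gives $\Pr(E)\le2^l\delta$ and proves the claim.

*Application to the root.* Let $G$ be the number of blocks with a success among the first $N$. For each run of the root, apply the claim to the shortest interval from its start on which $Z_\ell\ge H_\ell$, if there is one. Except with probability $N2^\ell\delta$, every run has $Z_\ell\le H_\ell+1$, including the last unfinished run. There are at most $G/2^\ell+1$ runs. Summing over them gives

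$$
|\mathcal M|\le10\Lambda^3h([1,N])+6\Lambda^2(G+2^\ell). \tag{S8}
$$

**Step 6. The improver's guarantee.** Fix an admissible pair $(c,m)$. Let $G$ count the complete blocks with a success.

By Step 4, there are at most $2\Lambda QG$ entries other than the root's own draws. Each draw of the root starts a trial with probability at most $U/2^\ell$, and there are at most $(n+\bar n)/m$ blocks. Sum (S2) over blocks and use $22\Lambda^3pQ\le1/4$. The gain is at least

$$
\frac c4\,\mathbb EG-11\Lambda^2(n+\bar n)\sqrt{DU/\bar n}. \tag{S9}
$$

In particular, no choice of $(c,m)$ loses more than the second term.

To bound $\mathbb EG$, draw in advance all labels and the randomness of a trial for every block, position and entry. Plays under the label $\star$ are rolled back and do not change wealth. These draws therefore determine a table as in Step 5, independently of the search's own draws. Positions beyond $\Lambda Q$ never occur, and we fill them with successes.

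Let $i_b$ be the value of $u_t^*$ at the end of block $b$, and take $\mathcal M=\mathcal M_m$. Since $1/Q\le176\Lambda^3p$,

$$
h([1,N])\le\bar h:=P+176\Lambda^3nD/c^2 .
$$

By Steps 2 and 5, (S8) holds except with probability $4T^2\delta+2T^{5/2}\delta\le1/2$. As $G\ge0$,

$$
\mathbb EG\ge\frac{|\mathcal M_m|-10\Lambda^3\bar h}{12\Lambda^2}-2^{\ell}. \tag{S10}
$$

If $D\bar n<352\Lambda^3\mathcal C$, then

$$
\sum_t(z_t-x_t)\le n\le19\Lambda^{3/2}n\sqrt{\mathcal C/\bar n},
$$

and (S1) follows from (S9).

Otherwise let $c$ be the largest power of two not exceeding $D\sqrt{\bar n/\mathcal C}$. Then $88\Lambda^3D\le c^2\le\bar nD$. Each pair $(c,m)$ is drawn with probability $\Lambda^{-2}$. Average (S9) over all pairs, using (S10) and (S3) for this $c$, and $G\ge0$ for all other values of $c$. The gain is at least

$$
\frac{\sum_t(z_t-x_t)}{336\Lambda^6}
-O\Big(\sigma S+c(U+P)+\frac{\Lambda^3nD}{c}+\Lambda^2(n+\bar n)\sqrt{DU/\bar n}\Big).
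$$

Finally, $\sigma S+c(U+P)=c\,\mathcal C/D\le\sqrt{\bar n\mathcal C}$ and $nD/c\le2n\sqrt{\mathcal C/\bar n}$. This proves (S1).

**Step 7. Summing over the cascade.** Give every stage independent randomness in every period, including the randomness of the environment when its own copies operate. Let $x_t^r$ be the payoff that stage $r$ would earn if it acted in period $t$. It is independent of which stage is drawn in that period. Define

$$
\rho_r=\mathbb E\sum_{t=1}^T(z_t-x_t^r).
$$

Then $\mathrm{Reg}=\sum_rq_r\rho_r$ and $\rho_0\le T$.

Condition on all stage draws and on all the randomness of stages below $r$. Because those stages are rolled back when called, stage $r$ does not affect them. It therefore acts on a fixed subsequence with fixed incumbent payoffs, and (S1) applies. Taking expectations, with $\mathbb En=\bar n=q_rT$, gives

$$
q_r(\rho_{r-1}-\rho_r)\ge\gamma q_r\rho_{r-1}-2C_1\Lambda^3\sqrt{q_rT\mathcal C}.
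$$

Equivalently, $\rho_r\le(1-\gamma)\rho_{r-1}+2C_1\Lambda^3\sqrt{T\mathcal C/q_r}$. Since $q_{r-j}=(1-\gamma)^jq_r$ and $\sum_{j\ge0}(1-\gamma)^{j/2}\le2/\gamma$,

$$
\rho_r\le(1-\gamma)^rT+\frac{4C_1\Lambda^3}{\gamma}\sqrt{T\mathcal C/q_r}.
$$

We have $(1-\gamma)^{\bar r}\le1/T\le1/2$, so $q_r\le2\gamma(1-\gamma)^{\bar r-r}$. Hence

$$
\sum_rq_r(1-\gamma)^rT\le2\gamma\bar r=O(\Lambda),\qquad \sum_r\sqrt{q_r}\le3\gamma^{-1/2}.
$$

It follows that $\mathrm{Reg}=O(\Lambda^3\gamma^{-3/2}\sqrt{T\mathcal C})=O(\Lambda^{12}\sqrt{T\mathcal C})$. ∎

## S2 Proof of Theorem 2

**Step 1. Exogenous shocks.** We use Theorem 5.1 of Auer et al. (2002). For $N\ge2$ arms and $n$ rounds, some distribution over reward tables forces expected regret at least $\frac1{20}\min\{\sqrt{Nn},n\}$ against the best arm, for every algorithm.

Divide time into $J\le T$ phases of $\lfloor T/J\rfloor$ periods. Use an independent hard table in each phase, and zero rewards in the remaining periods. We apply this in three ways.

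1. Take $J=S_0+1$, let rewards ignore $u$, and treat interactions as rounds with $A$ arms. After division by $K$, the regret is $\Omega(\min\{T,\sqrt{AJT/K}\})$.
2. Take $J=\min\{T,1+\lfloor P/U\rfloor\}$, let rewards ignore $k$ and $a$, and treat periods as rounds with $U$ arms. The regret is $\Omega(\min\{T,\sqrt{UJT}\})$.
3. Take the same $J$ as in construction 2, and alternate between two disjoint sets of $\lfloor U/2\rfloor$ long-term actions. The arms of a phase are the pairs $(u,a)$ with $u$ in its set, the rounds are interactions, and all other pairs pay zero. Commitment only restricts the algorithm, so the regret is $\Omega(\min\{T,\sqrt{UAJT/K}\})$. Every change of the benchmark changes $u$, so none counts toward $S_0$.

Each benchmark respects the budgets. If $J=T$ in construction 2, the regret is $\Omega(T)$. Otherwise $UJ\ge(U+P)/2$. Taking the largest of the three bounds, and fixing a table that attains at least the average, proves (a).

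**Step 2. Reactive shocks.** As in Marinov and Zimmert (2021), the environment withdraws an opportunity once it is found.

Use $J=\lfloor S_0/2\rfloor$ phases of length $n=\lfloor T/J\rfloor\ge4U$. Let $W$ be the largest multiple of $4$ with $UW^2/4\le n$. Put $L=UW/4$, so that $L\ge\sqrt{Un}/4$. Each phase contains $W$ disjoint windows of length $L$.

For every $u$, one short-term action is safe and pays $1/2$. The other is risky. Independently for each phase and each $u$, with probability $1/2$ one uniformly chosen window is *live*. The risky action pays $1$ in the live window until the firm has collected that reward once. At all other times it pays $0$.

Within a phase, let $Y$ be the expected number of risky plays, and let $Y'$ be the expected number that pay $1$. Given the history, a risky play pays $1$ with probability at most $1/W$. Hence $Y'\le Y/W$. The firm's expected excess over the safe payoff is $Y'-Y/2\le-Y/4$.

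The benchmark fixes a uniformly random $u$ and takes the risky action exactly in its live windows. It changes at most $2J$ times. Its expected excess in a phase is at least

$$
L/4-LY'/U\ge L/4-Y/4 .
$$

The regret is therefore at least $JL/4=\Omega(\sqrt{US_0T})$. Fixing suitable windows and $u$ proves (b). ∎

## S3 Short-term Learners and Case Study Details

**No short-term decision.** By the maximal form of Hoeffding's inequality, all prefix regrets are at most $\sqrt{n\Lambda/2}\le\theta n+\Lambda/\theta$, except with probability $\delta$.

**Table model.** Use exponential weights with fixed share and implicit exploration (Neu, 2015). Let $\eta=\theta/(2A)$ and $\alpha=1/(nK+1)$, and write $\lambda=1-r$ for the loss. Start from the uniform distribution $\pi$. After playing $a'\sim\pi$, set

$$
\tilde\lambda(a)=\frac{\lambda(a)\mathbf 1\{a=a'\}}{\pi(a)+\eta}.
$$

Reweight $\pi$ by $e^{-\eta\tilde\lambda}$, and mix in the uniform distribution with weight $\alpha$.

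The incurred loss equals $\langle\pi,\tilde\lambda\rangle+\eta\sum_a\tilde\lambda(a)$, and $\langle\pi,\tilde\lambda^2\rangle\le\sum_a\tilde\lambda(a)$. Telescoping $\ln\pi(a^*)$ over an interval $I$ of interactions bounds the incurred loss on $I$ by

$$
\sum_I\tilde\lambda(a^*)+\frac{\ln(A/\alpha)+1}{\eta}+\frac{3\eta}2\sum_I\sum_a\tilde\lambda(a).
$$

Conditionally on the past, $\mathbb Ee^{\eta\tilde\lambda(a)}\le1+\eta\lambda(a)$. A union bound gives, except with probability $\delta$,

$$
\sum_I\tilde\lambda(a)\le\sum_I\lambda(a)+O(\log(AKT))/\eta\quad\text{for all } a \text{ and } I .
$$

The regret on $I$ is then at most $\theta|I|+O(A\log(AKT)/\theta)$. Summing over the benchmark's constant segments and dividing by $K$ verifies Assumption 2.

**Markov model.** Wei and Luo (2021, Theorem 1, applied to Q-UCB) consider $n$ episodes with $s$ changes. They bound the total regret against the per-episode optimum by $\widetilde O(\sqrt{K^5XA(s+1)n})$, with any prescribed inverse-polynomial failure probability.

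To control the first $j$ episodes, apply this result to the sequence that repeats episode $j$ thereafter. By Azuma's inequality, the added episodes have realized regret at least $-\widetilde O(K\sqrt n)$. Take a union bound over $j$, divide by $K$, and use $\sqrt{vn}\le\theta n+v/\theta$. This verifies Assumption 2 with $D=d=\widetilde O(K^3XA)$.

**Proof of Corollary 1.** Insert these values in Theorem 1. In the table model, use $S\le S_0+P$ and $d\le D$. Theorem 2(a) gives the lower bound. ∎

**Proof of Corollary 2.** Number the leaves in depth-first order. Each subtree is then an interval, so $P\le F$. Apply Theorem 1 with $U=N$ and no short-term decision. For the lower bound, use construction 2 of Section S2 with $\min\{T,1+\lfloor F/N\rfloor\}$ phases. ∎

**Proof of Corollary 3.** For each power of two $M\le T^{1/(k+2)}$, list the grid $\{0,1/M,\dots,(M-1)/M\}^k$ in lexicographic order. Concatenate the lists. This gives $U\le2T^{k/(k+2)}$ actions, independently of $V$.

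Let $M$ be the largest power of two not exceeding $(T/(1+V))^{1/(k+2)}$. Round each coordinate $x$ of the benchmark to $\max\{0,\lfloor Mx-\xi\rfloor\}/M$, using one uniform $\xi\in(0,1)$ throughout. This rounds down and loses at most $2/M$ per period.

Since $\mathbb E\,|\lfloor v-\xi\rfloor-\lfloor v'-\xi\rfloor|=|v-v'|$, some $\xi$ gives $P\le M^kV$. Theorem 1 then bounds the regret by

$$
2T/M+\widetilde O\big(\sqrt{T(U+M^kV)}\big),
$$

which is the stated rate.

Against a fixed decision over $n$ periods, the minimax regret is $\Omega(n^{(k+1)/(k+2)})$ for Lipschitz mean payoffs (Bubeck et al., 2011). It is $\Omega(n^{2/3})$ for posted pricing (Kleinberg and Leighton, 2003). Use $1+\lfloor V/k\rfloor$ phases of equal length. Choose each phase's instance to be hard for the algorithm's behavior averaged over the earlier phases, so that the instances do not depend on realized play. The benchmark moves at most $k$ between phases, and summing the regrets gives the matching lower bounds. ∎
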